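\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\mle}{\hat u_{\mathrm{MLE}}}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{osc}}}

\title{Sharp Exponents for Learning Contextual Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contextual repeated selection (CRS) model of Seshadri, Ragain, and Ugander extends the Plackett-Luce model with pairwise context effects. For $\ell$ rankings of $n$ items, they bound the squared error of its maximum likelihood estimator by $O(n^7/\ell)$ and suggest, from simulations, that the true rate is $n^2/\ell$. We prove tail and expected risk bounds of order $n^4/\ell$ for the same estimator and parameter class, at every sample size. We also give a rank breaking estimator with risk $O(n^3/\ell)$. Among exponents that do not depend on the radius of the parameter class, $4$ is the best possible for maximum likelihood and $3$ is the best possible for any estimator. The rate $n^2/\ell$ fails in the worst case by a power of $n$, at every radius. It is, however, the minimax rate for the context effects once baseline utilities are removed.
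\end{abstract}

\section{Introduction}

Ranking data often contain structure that one utility per item cannot express. A voter's second choice may depend on who was placed first, and a product may look better while a similar, weaker one is still on offer. The \emph{contextual repeated selection} (CRS) model of Seshadri, Ragain, and Ugander \cite{sru} describes such data by building a ranking from the top down, with every unranked item shifting the utility of every other. The full model has $n(n-1)-1$ free parameters and a concave log-likelihood, so it is easy to fit. How much data it needs is less well understood.

The main theorem of \cite{sru} (Theorem 3 there) concerns parameter matrices whose rows have $\ell_1$ norm at most $B$. It bounds the squared error of the maximum likelihood estimator (MLE) over this class by a $B$-dependent multiple of $n^7/\ell$. Its authors regard the exponent as loose, and their simulations point to $n^2/\ell$. We know of no later improvement and of no lower bound for the model.

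In this work we find the best exponents that hold for all $B$. Table~\ref{tab} summarizes the results. The worst-case exponent turns out to depend on $B$. For the MLE it tends to $3$ as $B\to0$ and to $4$ as $B\to\infty$. For the best estimator it tends to $2$ and to $3$.

\begin{table}[h]
\centering
\caption{Worst-case squared error for large $\ell$, up to factors depending on $B$. Here $0<\gamma_B\le\alpha_B<1$. Both exponents tend to $0$ as $B\to0$ and to $1$ as $B\to\infty$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & Bound in \cite{sru} & Our upper bound & Our lower bound\\
\midrule
MLE & $n^7/\ell$ & $n^{3+\alpha_B}/\ell$ & $n^{3+\gamma_B}/\ell$\\
Best estimator & $n^7/\ell$ & $n^{2+\alpha_B}/\ell$ & $n^{2+\gamma_B}/\ell$\\
Best estimator, context effects only & -- & $n^2/\ell$ & $n^2/\ell$\\
\bottomrule
\end{tabular}
\end{table}

The eigenvalue bound of \cite{sru} uses only the first two choices in each ranking. We use the whole ranking, viewed as a particle system in which items depart in continuous time. The same view gives the lower bounds. A weighted count of the remaining items can stay almost constant for a long time, and a context effect built from that count is then hard to tell from a baseline utility.

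{\bf Other related work.}
The choice model behind CRS is the context-dependent utility model (CDM) \cite{spu}, which goes back to Batsell and Polking \cite{bp}. For choice sets fixed in advance, \cite{spu} gives risk bounds for the CDM, and Ko and Li \cite{kl} give a lower bound for the related Halo MNL model. Awadelkarim et al.\ \cite{aw} apply contextual ranking models to school choice. For models without context effects see \cite{hox,shah,hx}; our proof of Theorem~\ref{thm:mle} uses the usual convexity argument from that literature. Rank breaking \cite{apx} inspired our second estimator.

Our continuous-time chain has the form of a mutual hazard network \cite{mhn}. In that setting Gotovos et al.\ \cite{got} observed that independent items can serve as a background clock, and our lower bounds use items in a similar role. We also borrow Liggett's smoothness estimate for particle systems \cite{lig}, the classical M\"untz approximation by exponentials \cite{be}, and the fact that inequalities with $\pm1$ coefficients can force exponentially large solutions \cite{has}. That convex constraints can make the MLE suboptimal is known for Gaussian models \cite{cha,ajpu}.

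\section{Rankings from departures}

Throughout, the items are $[n]$ with $n\ge3$. The letters $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line. We write $\|v\|_M^2=v^TMv$.

\paragraph{The CRS model.}
For $u=(u_{xz})_{x\ne z}\in\R^{n(n-1)}$ and $S\subseteq[n]$, let
\[
u_x(S)=\sum_{z\in S\setminus x}u_{xz},\qquad
p_u(x\mid S)=\frac{e^{u_x(S)}}{\sum_{y\in S}e^{u_y(S)}}\quad(x\in S).
\]
A ranking from $\mathrm{CRS}(u)$ is drawn by starting from $S=[n]$ and repeatedly removing an item sampled from $p_u(\cdot\mid S)$. With $u_x$ denoting row $x$, the parameter class of \cite{sru} is
\[
\Theta_B=\{u\in\V:\|u_x\|_1\le B\text{ for all }x\},\qquad \V=\{u:\1^Tu=0\}.
\]
Its squared Euclidean diameter is at most $4B^2n$. We observe $\ell$ independent rankings from $\mathrm{CRS}(u^\star)$ with $u^\star\in\Theta_B$. As in \cite{sru}, $\mle$ is a maximizer of the likelihood over $\Theta_B$. The Fisher information $\I$ of one ranking is given by
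\begin{equation}\label{eq:fisher}
\|v\|_\I^2=\E\sum_{S}\operatorname{Var}_{x\sim p_{u^\star}(\cdot\mid S)}v_x(S),
\end{equation}
where the sum runs over the choice sets that the ranking visits.

\paragraph{Baseline utilities and context effects.}
Write $u_{xz}=b_z+(\Gamma u)_{xz}$, where $b_z$ is the mean of column $z$. If $\Gamma u=0$, the model is Plackett-Luce with utilities $-b$. We therefore call $-b$ the baseline utilities and $\Gamma u$ the context effects.

\paragraph{Continuous time.}
Let $(S_t)_{t\ge0}$ be the Markov chain with $S_0=[n]$ in which each remaining item $x$ departs at rate $\lambda_x(S_t)$, where $\lambda_x(S)=e^{u_x(S)}\in[e^{-B},e^B]$. The order of departures has law $\mathrm{CRS}(u)$.

\paragraph{Pairs.}
For $x\ne y$ define a vector in $\R^{n-1}$, indexed by $0$ and by the items $z\ne x,y$:
\[
D_{xy}u=\big(u_{xy}-u_{yx},\ (u_{xz}-u_{yz})_{z\ne x,y}\big).
\]
Let $S$ be the set from which the earlier of $x$ and $y$ is selected, and put
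\[
\xi_{xy}=\big(1,(\1[z\in S])_{z\ne x,y}\big),\qquad G_{xy}=\E\,\xi_{xy}\xi_{xy}^T.
\]
Then $u_x(S)-u_y(S)=\xi_{xy}^TD_{xy}u$. With $\varsigma(a)=1/(1+e^{-a})$, it follows that
\begin{equation}\label{eq:logit}
\mathbb P(x\text{ precedes }y\mid\xi_{xy})=\varsigma(\xi_{xy}^TD_{xy}u^\star).
\end{equation}
So each pair gives a logistic regression with $\ell$ independent observations. We write $Du=(D_{xy}u)_{x<y}$, and measure such collections in the norm
\[
\|\delta\|_W^2=\sum_{x<y}\Big[(\delta^{xy}_0)^2+\frac1{n-1}\sum_{z\ne x,y}(\delta^{xy}_z)^2\Big].
\]

\section{Sharper guarantees for the CRS model}

Our upper bounds involve an exponent $\alpha_B$, supplied by Lemma~\ref{lem:pair}, with
\begin{equation}\label{eq:alpha}
0<\alpha_B\le\frac{e^{2B}}{1+e^{2B}}<1,\qquad\lim_{B\to0}\alpha_B=0.
\end{equation}
All proofs are in the appendices.

\paragraph{Maximum likelihood.} We begin with the estimator of \cite{sru}.

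\begin{theorem}\label{thm:mle}
For every $B>0$, $u^\star\in\Theta_B$, $\ell\ge1$, and $t\ge1$,
\[
\mathbb P\Big[\|\mle-u^\star\|_2^2>C\frac{n^{3+\alpha_B}}{\ell}\,t\Big]\le e^{-t}.
\]
The expected risk satisfies
\[
\E\|\mle-u^\star\|_2^2\le C\frac{n^{3+\alpha_B}}{\ell}\le C\frac{n^4}{\ell}.
\]
If $\|u^\star_x\|_1<B$ for every $x$, then $\lim_{\ell\to\infty}\ell\,\E\|\mle-u^\star\|_2^2\le Cn^{2+\alpha_B}$.
\end{theorem}

This gains more than a factor of $n^3$ over \cite{sru}. It also removes the condition on $\ell$ and the second term of the tail probability there. The main step is Lemma~\ref{lem:pair}, which shows that $\|\delta\|_{G_{xy}}^2\ge c\|\delta\|_1^2/n$ even when one item strongly influences all the others.

The argument in \cite{sru} conditions on all the choice sets and then treats the choices as independent draws from the model. But the choice sets of a ranking determine all of its choices except the last. We therefore do not rely on those estimates, and take whole rankings as the independent units.

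\paragraph{Contextual rank breaking.}
For each pair $x<y$, let $\hat\delta^{xy}$ maximize the logistic likelihood \eqref{eq:logit} over $\|\delta\|_1\le2B+1$, and set $\hat\delta^{yx}=-\hat\delta^{xy}$. Define
\[
\tilde u=\operatorname*{argmin}_{u\in\Theta_B}\|Du-\hat\delta\|_W,\qquad
\tilde w_{xz}=\frac1{n-1}\sum_{y\ne x,z}\hat\delta^{xy}_z .
\]
Both stages are convex programs.

\begin{theorem}\label{thm:rb}
For every $B>0$, $u^\star\in\Theta_B$, and $\ell\ge1$, we have $\E\|\tilde u-u^\star\|_2^2\le Cn^3/\ell$. If $\ell\ge n^3$, then
\[
\E\|\tilde u-u^\star\|_2^2\le C\frac{n^{2+\alpha_B}}{\ell},\qquad
\E\|\tilde w-\Gamma u^\star\|_2^2\le C\frac{n^2}{\ell}.
\]
\end{theorem}

Since $\|D_{xy}u^\star\|_1\le2B$, the first stage leaves room around the truth. The constraint $\Theta_B$ is imposed only afterwards, in a norm that controls the loss. The next section shows why this matters.

\section{Lower bounds for the CRS model}

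Our lower bounds hold for $n\ge n_0(B)$, with the exponent
\begin{equation}\label{eq:gamma}
\gamma_B=\frac{\log Q}{\log Q+2\log K},\qquad Q=1+\tfrac12e^{B/4},\quad K=(1+2e^{-B/4})\coth(B/16).
\end{equation}
Note that $0<\gamma_B<1$ for every $B>0$, and that $\gamma_B=1-O(e^{-B/8})$ as $B\to\infty$.

\begin{theorem}\label{thm:minimax}
For every $B>0$, $n\ge n_0(B)$, and $\ell\ge n^3$,
\[
\inf_{\hat u}\sup_{u^\star\in\Theta_B}\E\|\hat u-u^\star\|_2^2\ge c\frac{n^{2+\gamma_B}}{\ell},\qquad
\inf_{\hat w}\sup_{u^\star\in\Theta_B}\E\|\hat w-\Gamma u^\star\|_2^2\ge c\frac{n^2}{\ell},
\]
where the infima run over all estimators.
\end{theorem}

Thus no estimator has risk $O(n^2/\ell)$ uniformly over $\Theta_B$, however small $B$ is. This is compatible with the simulations of \cite{sru}, which use $n\le16$ and do not search for the worst parameter. By Theorem~\ref{thm:rb}, the extra power of $n$ comes entirely from the baseline utilities. The MLE pays a further price at the boundary of $\Theta_B$.

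\begin{theorem}\label{thm:mlelower}
For every $B>0$ and $n\ge n_0(B)$, there is a $u^\star\in\Theta_B$ with
\[
\lim_{\ell\to\infty}\ell\,\E\|\mle-u^\star\|_2^2\ge c\,n^{3+\gamma_B}.
\]
\end{theorem}

At this parameter many row constraints are active. Shifting a few poorly determined baseline utilities relaxes all of them at once, and the MLE makes that shift in order to fit noise in the other coordinates.

Since $3+\gamma_B>2+\alpha_B$, the MLE over $\Theta_B$ is minimax suboptimal by a power of $n$ for every $B$. Since $\gamma_B\to1$, a bound of the form $C_Bn^a/\ell$, valid for all $B$ and all large $\ell$, requires $a\ge4$ for the MLE and $a\ge3$ for any estimator. Theorems~\ref{thm:mle} and~\ref{thm:rb} attain these values.

\section{Conclusion}

The exponent $7$ in the CRS risk bound can be replaced by $4$, and by no smaller number independent of $B$. A different estimator achieves $3$, which is again the best possible, and the context effects alone can be learned at the rate $n^2/\ell$. We have not found the exact exponents at a fixed $B$, where a gap remains between $\gamma_B$ and $\alpha_B$. Our lower bounds concern large samples, and sharp rates for small $\ell$ and for the factorized model remain open.

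\appendix

\section{Proofs of the theorems}

We use the lemmas of Appendix~\ref{app:lemmas} and four standard results.
\begin{enumerate}
\item[(F1)] \emph{Talagrand's inequality} \cite{bou}. Take $\ell$ i.i.d.\ centered vectors in $\R^p$ with identity covariance and norm at most $R$. With probability at least $1-e^{-t}$, their mean has norm at most an absolute constant times $\sqrt{(p+t)/\ell}+Rt/\ell$.
\item[(F2)] \emph{Matrix Chernoff} \cite{tro}. Take $\ell$ i.i.d.\ $p\times p$ matrices $Y_i$ with mean $M\succ0$ and $0\preceq Y_i\preceq RM$. For $0<\theta\le1$, their average lies between $(1-\theta)M$ and $(1+\theta)M$ with probability at least $1-2p\exp(-\theta^2\ell/(3R))$.
\item[(F3)] \emph{Limit law at the boundary} \cite{sl}. In a smooth model with full support on a finite sample space and nonsingular information $\I$, a consistent MLE over a polytope satisfies $\sqrt\ell(\hat u-u^\star)\Rightarrow\hat h$. Here $\hat h$ is the projection of $Z\sim N(0,\I^{-1})$, in the norm $\|\cdot\|_\I$, onto the tangent cone at $u^\star$.
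\item[(F4)] \emph{Assouad's lemma} \cite{tsy}. Consider the parameters $u^0+\sum_i\omega_i\phi_i$, with $\omega_i=\pm1$ and orthogonal $\phi_i$. If changing one sign moves the law of the data by at most $1/2$ in total variation, then every estimator has maximum squared risk at least $\frac14\sum_i\|\phi_i\|_2^2$.
\end{enumerate}
We always invert $\I$ on $\V$, where it is positive definite by Lemma~\ref{lem:fisher}(d).

\subsection{Proof of Theorem \ref{thm:mle}}

{\bf Tail bound.}
Let $A$ be a large constant depending on $B$. If $\ell<An^{2+\alpha_B}t$, the claim follows from the diameter of $\Theta_B$. So assume $\ell\ge An^{2+\alpha_B}t$.

Let $g$ be the gradient at $u^\star$ of the negative log-likelihood divided by $\ell$, and let $\hat H(u)$ be its Hessian at $u$. Then $\|v\|_{\hat H(u)}^2$ is the average over the rankings of $\sum_S\operatorname{Var}_{p_u(\cdot\mid S)}v_x(S)$. For $u,u'\in\Theta_B$ we have $p_u\ge e^{-4B}p_{u'}$. A variance is a minimal mean squared deviation, so
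\begin{equation}\label{eq:hess}
\hat H(u)\succeq e^{-4B}\hat H(u').
\end{equation}
By Lemmas~\ref{lem:pair}(a) and~\ref{lem:fisher}(a), for all $S$ and $x,y\in S$,
\[
|v_x(S)-v_y(S)|\le\|D_{xy}v\|_1\le C\sqrt n\,\|v\|_\I .
\]
Sum over the choices in one ranking. Its score has $\|\cdot\|_{\I^{-1}}$ norm at most $Cn^{3/2}$, and its Hessian is at most $Cn^2\I$. By (F2), $\hat H(u^\star)\succeq\I/2$ except with probability $2n^2e^{-c\ell/n^2}$. This is at most $e^{-t}/2$ when $A$ is large, because $\alpha_B>0$. By (F1), except with probability $e^{-t}/2$,
\[
\|g\|_{\I^{-1}}^2\le C\Big(\frac{n^2+t}{\ell}+\frac{n^3t^2}{\ell^2}\Big)\le C\frac{n^2t}{\ell}.
\]
Suppose both events hold, and let $v=\mle-u^\star$. Optimality, Taylor's theorem, and \eqref{eq:hess} give $0\ge g^Tv+c\|v\|_\I^2$. Hence $\|v\|_\I^2\le Cn^2t/\ell$, and Lemma~\ref{lem:fisher}(d) gives the tail bound.

{\bf Expected risk.}
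Integrating the tail bound gives the risk bound. The tail bound also gives consistency, and shows that $\ell\|\mle-u^\star\|_2^2$ is uniformly integrable in $\ell$. So by (F3), for every $u^\star\in\Theta_B$,
\begin{equation}\label{eq:limit}
\lim_{\ell\to\infty}\ell\,\E\|\mle-u^\star\|_2^2=\E\|\hat h\|_2^2.
\end{equation}
Lemma~\ref{lem:fisher}(a) says that $G_{xy}^{1/2}D_{xy}\I^{-1/2}$ has operator norm at most $C$. Therefore
\begin{equation}\label{eq:cov}
\operatorname{Cov}(D_{xy}Z)\preceq CG_{xy}^{-1}.
\end{equation}
If no row constraint is active, then $\hat h=Z$. Lemmas~\ref{lem:fisher}(d) and~\ref{lem:pair}(c) then give $\E\|Z\|_2^2\le5\E\|DZ\|_W^2\le Cn^{2+\alpha_B}$. \qed

\subsection{Proof of Theorem \ref{thm:rb}}

Put $\Delta=\hat\delta-Du^\star$ and $v=\tilde u-u^\star$. Lemma~\ref{lem:fisher}(d) and the optimality condition for $\tilde u$ give
\begin{equation}\label{eq:proj}
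\tfrac15\|v\|_2^2\le\|Dv\|_W^2\le\langle\Delta,Dv\rangle_W.
\end{equation}
Since $(\Gamma u)_{xz}=\frac1{n-1}\sum_{y\ne x,z}(D_{xy}u)_z$, Cauchy--Schwarz gives
\begin{equation}\label{eq:w}
\|\tilde w-\Gamma u^\star\|_2^2\le\frac2{n-1}\sum_{x<y}\|\Delta^{xy}\|_2^2.
\end{equation}
Both squared errors are always at most $Cn$. We may therefore assume $\ell\ge An^2$ for a large constant $A$. Otherwise the first claim is trivial, and the other two involve only bounded $n$ and $\ell$. Taking $A$ large makes $\theta=\sqrt{n(n+\log\ell)/\ell}$ as small as we wish.

{\bf One pair.}
Fix a pair and drop its indices. Let $\delta^\star=D_{xy}u^\star$, and let $g$ be the gradient at $\delta^\star$ of the averaged logistic loss. The Hessian is $\hat J(\delta)=\frac1\ell\sum_i\varsigma'(\xi_i^T\delta)\xi_i\xi_i^T$. With $J=\E\hat J(\delta^\star)$, we have $cG\preceq J\preceq G$, and $g$ is centered with covariance $J/\ell$. Lemma~\ref{lem:pair}(c) gives $\|\xi_i\|_{J^{-1}}^2\le Cn$. By (F1) and (F2), with probability at least $1-C\ell^{-2}$,
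\begin{equation}\label{eq:good}
\|g\|_{J^{-1}}\le C\theta/\sqrt n,\qquad(1-C\theta)J\preceq\hat J(\delta^\star)\preceq(1+C\theta)J.
\end{equation}
Assume \eqref{eq:good}. On the feasible ball $|\xi_i^T\delta|\le2B+1$, so $\hat J(\delta)\succeq cJ$ there. As in the previous proof, $\|\Delta\|_J\le C\theta/\sqrt n$. Lemma~\ref{lem:pair}(a) then gives $\|\Delta\|_1\le C\theta<1$. Thus $\hat\delta$ is interior, and
\[
g+\bar J\Delta=0,\qquad\bar J=\int_0^1\hat J(\delta^\star+s\Delta)\,ds.
\]
Since $|(\log\varsigma')'|\le1$ (the self-concordance used in \cite{bach}), $\bar J$ lies between $e^{-\|\Delta\|_1}\hat J(\delta^\star)$ and $e^{\|\Delta\|_1}\hat J(\delta^\star)$. Hence $-C\theta J\preceq\bar J-J\preceq C\theta J$, and
\[
\Delta=\zeta+\varrho,\qquad\zeta=-J^{-1}g,\qquad
\|\varrho\|_J=\|J^{-1}(J-\bar J)\Delta\|_J\le C\theta^2/\sqrt n.
\]
Without any conditioning, $\zeta$ has covariance $J^{-1}/\ell$, so Lemma~\ref{lem:pair}(c) gives
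\begin{equation}\label{eq:zeta}
\E\zeta_0^2\le Cn^{\alpha_B}/\ell,\qquad\E\|\zeta\|_2^2\le Cn/\ell.
\end{equation}

{\bf All pairs.}
The probability that \eqref{eq:good} fails for some pair is at most $C/\ell$. This contributes at most $Cn/\ell$ to each risk. We work on the complementary event.

If $\ell\ge n^3$, then $\|\varrho\|_J^2\le C/\ell$ for each pair. By Lemma~\ref{lem:pair}(a,b), $\varrho_0^2$ and $\|\varrho\|_2^2$ obey the bounds in \eqref{eq:zeta}. Since \eqref{eq:proj} implies $\|v\|_2^2\le5\|\Delta\|_W^2$, summing over pairs there and in \eqref{eq:w} proves all the claims in this range.

If $\ell<n^3$, then $\|\varrho\|_\infty\le\|\varrho\|_1\le C\theta^2\le Cn^2/\ell$ for each pair. Also
\[
\sum_{x<y}\Big[|v_{xy}-v_{yx}|+\frac1{n-1}\sum_{z\ne x,y}|v_{xz}-v_{yz}|\Big]\le2\|v\|_1\le4Bn.
\]
So \eqref{eq:proj} gives $\|Dv\|_W^2\le\|\zeta\|_W\|Dv\|_W+Cn^3/\ell$, and hence $\|Dv\|_W^2\le\|\zeta\|_W^2+Cn^3/\ell$. Now apply \eqref{eq:zeta}. \qed

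\subsection{Proof of Theorem \ref{thm:minimax}}

{\bf Weak directions.}
Take $u^0,F,d,r,\epsilon$ from Lemma~\ref{lem:clock}. For $b\in\R^n$ supported on $F$ with $\sum_zb_z=0$, define
\[
v^b_{xz}=b_z+b_xd_z .
\]
As $b$ and $d$ have disjoint supports, $v^b\in\V$ and $\|v^b\|_2^2\ge(n-1)\|b\|_2^2$. For $x\in S$,
\begin{equation}\label{eq:weak}
v^b_x(S)=\sum_{z\in S}b_z-b_x\,r(S).
\end{equation}
The first term is the same for all $x$ and does not affect choices.

{\bf The full parameter.}
Choose $\lfloor|F|/2\rfloor$ disjoint pairs in $F$. Let $b$ equal $\omega_i(s,-s)$ on the $i$th pair and $0$ elsewhere, with $s^2=n^{\gamma_B}/(32\ell)$. Then $s=o(1/n)$. For large $n$ it follows that $u^0+v^b\in\Theta_B$ and $s|r(S)|\le1$ for all $S$.

By \eqref{eq:weak}, we can generate $\mathrm{CRS}(u^0+v^b)$ with the departure rates $\exp(u^0_x(S)-b_xr(S))$. The items outside $F$ then evolve on their own, with a law that does not depend on $b$. Given their paths, the items $x\in F$ have independent lifetimes with hazards $e^{-b_xr(S_t)}$. For one such lifetime, the Kullback--Leibler divergence of its law at $b_x=0$ from its law at $b_x=\pm s$ is
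\[
\int_0^\infty e^{-t}\big(e^{-b_xr(S_t)}-1+b_xr(S_t)\big)\,dt\le s^2\int_0^\infty e^{-t}r(S_t)^2\,dt.
\]
Reveal all lifetimes in all $\ell$ samples, which can only increase total variation. By Pinsker's inequality, moving one $b_x$ between $0$ and $\pm s$ changes their joint law by at most $\sqrt{\ell s^2\epsilon/2}\le1/8$. Changing one sign $\omega_i$ takes four such moves. The directions $v^b$ belonging to different pairs have disjoint supports. So (F4) gives risk at least $cn\cdot ns^2\ge cn^{2+\gamma_B}/\ell$.

{\bf The context effects.}
Take two disjoint sets of $2\lfloor n/4\rfloor$ items, one for rows and one for columns. Tile this block with the matrices $\omega_is\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, where $s^2=c_0/\ell$, and set all other entries to zero. For large $n$ these parameters lie in $\Theta_B$, and they satisfy $\Gamma u=u$. By Taylor's theorem, \eqref{eq:hess}, and Lemma~\ref{lem:fisher}(c), neighbors have divergence at most $C\ell s^2$. For a small enough constant $c_0$, Pinsker's inequality and (F4) give risk at least $cn^2/\ell$. \qed

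\subsection{Proof of Theorem \ref{thm:mlelower}}

{\bf The parameter.}
We keep $u^0,F,v^b$ from the previous proof, and take $\eta$ from Lemma~\ref{lem:clock}. Choose $k$ with $4^k\le n^{\gamma_B}<4^{k+1}$. Inside $F$ choose a set of \emph{hubs} $H=\{o_1,o_1',\dots,o_k,o_k'\}$ and, disjoint from $H$, $2k$ disjoint groups of $\lfloor n/(8k)\rfloor$ \emph{followers}. Index the groups by $\tau=(j,\pm)$ with $j\le k$. Define $s^\tau\in\{\pm1\}^H$ by
\[
(s^{j,\pm}_{o_i},s^{j,\pm}_{o_i'})=
\begin{cases}(-1,1)&i<j,\\(1,-1)&i=j,\\\pm(1,1)&i>j.\end{cases}
\]
Obtain $u^\star$ from $u^0$ by setting $u^\star_{x,H}=\frac B{2k}s^\tau$ for each follower $x$ in group $\tau$. The row sums of groups $(j,+)$ and $(j,-)$ cancel, so $u^\star\in\Theta_B$. Only the followers' constraints are active, and the tangent cone is
\[
T=\Big\{h\in\V:\ \langle s^\tau,h_{x,H}\rangle+\sum_{z\notin H}|h_{xz}|\le0\ \text{ for all $\tau$ and all $x$ in group }\tau\Big\}.
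\]
By \eqref{eq:limit}, we must bound $\E\|\hat h\|_2^2$ from below, where $\hat h$ is the $\I$-projection of $Z$ onto $T$.

{\bf The cone is close to $Z$.}
Let $b_{o_i'}=-b_{o_i}=2^{i-2}$, with $b=0$ off $H$. Then $\langle s^\tau,b\rangle=-1$ for every $\tau$, and $\|b\|_2^2\le4^k$. Under $u^\star$ each hub has a unit exponential lifetime, independent of the items outside $F$, and those items evolve as under $u^0$. So \eqref{eq:fisher} and \eqref{eq:weak} give
\[
\|v^b\|_\I^2\le\sum_{x\in H}b_x^2\ \E\sum_{S\ni x}p_{u^\star}(x\mid S)\,r(S)^2=\epsilon\|b\|_2^2\le n^{-\eta}.
\]
Fix an item $x_0\notin F$. Let $Z'$ be the $\I$-orthogonal projection of $Z$ onto the subspace of $\V$ where row $x_0$ vanishes. This subspace has codimension $n-1$, so $\E\|Z-Z'\|_\I^2=n-1$. Also $\operatorname{Cov}Z'\preceq\operatorname{Cov}Z$, because $Z'$ and $Z-Z'$ are independent. For $x\ne x_0$, Lemma~\ref{lem:pair}(a) gives
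\[
\|Z'_x\|_1^2=\|D_{xx_0}Z'\|_1^2\le Cn\,\|G_{xx_0}^{1/2}D_{xx_0}Z'\|_2^2.
\]
By \eqref{eq:cov}, the last vector is a centered Gaussian in $\R^{n-1}$ whose covariance has norm at most $C$. A chi-squared tail bound and a union bound show that $Y=\max_x\|Z'_x\|_1$ satisfies $\E Y^2\le Cn^2$. Every follower row of $v^b$ equals $b$, so $Z'+Yv^b\in T$. Therefore
\begin{equation}\label{eq:close}
\E\|Z-\hat h\|_\I^2\le2n+2n^{-\eta}\E Y^2\le Cn^{2-\eta}.
\end{equation}

{\bf The projection fits the noise.}
Let $\rho_{xy}=\E\|D_{xy}(Z-\hat h)\|_1$ and $\rho_{xx}=0$. Lemmas~\ref{lem:pair}(a) and~\ref{lem:fisher}(b), with \eqref{eq:close}, give $\sum_{x,y}\rho_{xy}^2\le Cn^{4-\eta}$. Each group has at least $cn/\log n$ members. By Cauchy--Schwarz, the average of $\rho_{xy}$ over any product of two groups is at most $Cn^{1-\eta/2}\log n=o(n)$.

For $a\in\V$ and any $h$, we have $(a^Th)^2\le\operatorname{Var}(a^TZ)\|h\|_\I^2$. Taking $h$ to be a coordinate vector and using Lemma~\ref{lem:fisher}(c) gives $\operatorname{Var}(Z_{xz}-Z_{yz})\ge1$ for distinct $x,y,z$. Hence, for distinct followers $x$ and $y$,
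\[
\E\sum_{z\notin H}|\hat h_{xz}|+\E\sum_{z\notin H}|\hat h_{yz}|\ge\sqrt{2/\pi}\,(n-2k-2)-\rho_{xy}.
\]
For large $n$, the average of $\E\sum_{z\notin H}|\hat h_{xz}|$ over each group is thus at least $n/3$.

{\bf Fitting the noise forces a large shift.}
Let $m_x=\E\hat h_{x,H}$. Let $m^\tau$ be its average over group $\tau$, and $\bar m$ its average over all followers. Since $\hat h\in T$, we have $\langle s^\tau,m^\tau\rangle\le-n/3$. Since $\E Z=0$, we have $\|m_x-m_y\|_1\le\rho_{xy}$, and so $\|m^\tau-\bar m\|_1=o(n)$. Thus $\langle s^\tau,\bar m\rangle\le-n/4$ for every $\tau$.

Put $\beta_i=\bar m_{o_i'}-\bar m_{o_i}$. Averaging the inequalities for $(j,+)$ and $(j,-)$ gives $\beta_j\ge n/4+\sum_{i<j}\beta_i$, so $\beta_k\ge2^{k-1}n/4$. There are at least $cn$ followers, so Jensen's inequality gives
\[
\E\|\hat h\|_2^2\ge cn\|\bar m\|_2^2\ge cn\beta_k^2\ge cn^34^k\ge cn^{3+\gamma_B}.
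\]
This completes the proof. \qed

\section{Supporting lemmas}\label{app:lemmas}

Fix $u=u^\star\in\Theta_B$. For a function $\phi$ on the subsets of $[n]$, put
\[
\nabla_z\phi(S)=\phi(S\setminus z)-\phi(S),\qquad\osc\phi=\sum_z\|\nabla_z\phi\|_\infty.
\]
The chain $(S_t)$ has generator $L=\sum_x\lambda_x\nabla_x$ and semigroup $P_t=e^{tL}$. We write $X_A(S)=\1[A\subseteq S]$, so that $LX_A=-X_A\sum_{z\in A}\lambda_z$. The first lemma is a case of the estimate in \cite{lig}, proved here for completeness.

\begin{lemma}\label{lem:osc}
For all $\phi$ and $t\ge0$, $\osc{P_t\phi}\le\exp(Be^Bt)\osc\phi$.
\end{lemma}

\begin{proof}
For small $h>0$, $I+hL$ is a Markov operator. The operators $\nabla_z$ commute, so
\[
\nabla_z(I+hL)\phi(S)=(I+hL)\nabla_z\phi(S)+h\sum_{x\ne z}\nabla_z\lambda_x(S)\,\nabla_x\phi(S\setminus z).
\]
Since $\|\nabla_z\lambda_x\|_\infty\le e^B|u_{xz}|$, summing over $z$ gives $\osc{(I+hL)\phi}\le(1+hBe^B)\osc\phi$. Iterate and let $h\to0$.
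\end{proof}

\begin{lemma}\label{lem:pair}
There is an $\alpha_B$ satisfying \eqref{eq:alpha} such that, for every $u^\star\in\Theta_B$, every $G=G_{xy}$, and all $\delta,a\in\R^{n-1}$:
\begin{enumerate}
\item[(a)] $\|\delta\|_1^2\le Cn\|\delta\|_G^2$;
\item[(b)] $\delta_0^2\le Cn^{\alpha_B}\|\delta\|_G^2$;
\item[(c)] $\|a\|_{G^{-1}}^2\le Cn\|a\|_\infty^2$, $\ \operatorname{tr}G^{-1}\le Cn$, and $(G^{-1})_{00}\le Cn^{\alpha_B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_{\{x,y\}}$, $\sigma=\sum_{z\ne x,y}|\delta_z|$, and
\[
f=\delta_0X+\sum_{z\ne x,y}\delta_zX_{\{x,y,z\}}.
\]
The first departure from $\{x,y\}$ occurs at rate $\lambda_x+\lambda_y$, so
\begin{equation}\label{eq:G}
\|\delta\|_G^2=\int_0^\infty\E\big[((\lambda_x+\lambda_y)f^2)(S_t)\big]\,dt\ge2e^{-B}\int_0^\infty\E f(S_t)^2\,dt.
\end{equation}

{\bf Part (a).}
If $|\delta_0|>2\sigma$, then $|\xi_{xy}^T\delta|\ge\|\delta\|_1/3$ always, and we are done. Assume $|\delta_0|\le2\sigma$. Put $a_z=\operatorname{sign}\delta_z$ and $a_x=a_y=0$. We test $f$ against the martingale
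\[
M_t=\sum_za_z\Big(\1[z\notin S_t]-\int_0^t\lambda_z(S_s)\1[z\in S_s]\,ds\Big).
\]
Its summands are orthogonal and each jumps at most once, so $\E M_t^2\le n$. Let $L_a=\sum_za_z\lambda_z\nabla_z$. Both $\|L\phi\|_\infty$ and $\|L_a\phi\|_\infty$ are at most $e^B\osc\phi$. Taking the covariation of $M$ with the martingale $s\mapsto P_{t-s}\phi(S_s)$ and using Lemma~\ref{lem:osc}, we get, for $t\le1$,
\begin{equation}\label{eq:cv}
|\E\,\phi(S_t)M_t|=\Big|\int_0^t\E(L_aP_{t-s}\phi)(S_s)\,ds\Big|\le Ct\osc\phi.
\end{equation}
The product rule also gives
\[
\E\,\phi(S_t)M_t=\int_0^t\big(\E[(L\phi)(S_s)M_s]+\E(L_a\phi)(S_s)\big)\,ds.
\]
Take $\phi=X_A$ with $|A|\le3$. Then $L_a\phi=-X_A\sum_{z\in A}a_z\lambda_z$, and $\osc{L\phi}$ and $\osc{L_a\phi}$ are at most $C$. By \eqref{eq:cv}, the first term of the integrand is at most $Cs$ in absolute value. By Dynkin's formula, the second is within $Cs$ of $L_a\phi([n])$. Hence
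\[
\Big|\E\,X_A(S_t)M_t+t\sum_{z\in A}a_z\lambda_z([n])\Big|\le Ct^2.
\]
Summing over the terms of $f$, for $t\le t_0(B)$ we obtain
\[
-\E f(S_t)M_t\ge te^{-B}\sigma-Ct^2(|\delta_0|+\sigma)\ge ct\|\delta\|_1.
\]
By Cauchy--Schwarz, $\E f(S_t)^2\ge ct^2\|\delta\|_1^2/n$. Integrating over $[0,t_0]$ in \eqref{eq:G} proves (a).

{\bf Part (b), for any $B$.}
Realize the chain by giving each item an independent Poisson process of rate $e^B$ with uniform marks in $[0,1]$. Item $z$ departs at the first of its points whose mark is at most the current value of $e^{-B}\lambda_z$. With probability $\exp(-2e^Bs)$, the processes of $x$ and $y$ have no point in $[0,s]$. Given this event, any other item survives to time $s$ with probability at most $\exp(-e^{-B}s)$, since a mark below $e^{-2B}$ always removes it. By Jensen's inequality,
\[
\E f(S_s)^2\ge\exp(-2e^Bs)\big(|\delta_0|-\sigma\exp(-e^{-B}s)\big)_+^2.
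\]
Integrate over $s\in[t,t+1]$ and use \eqref{eq:G} and (a):
\[
|\delta_0|\le C\big(\exp(e^Bt)+\sqrt n\exp(-e^{-B}t)\big)\|\delta\|_G.
\]
The choice $t=\log n/(2e^B+2e^{-B})$ proves (b) with the exponent $e^{2B}/(1+e^{2B})$.

{\bf Part (b), for small $B$.}
We isolate $\delta_0$ using a polynomial in $P_1$. Let $J$ be an integer large enough that $\rho=2\prod_{i=3}^J(12e^{-i})\le1/4$, and put
\[
q(w)=\prod_{i=3}^J\frac{w-e^{-i}}{e^{-2}-e^{-i}}.
\]
Then $q(e^{-2})=1$, and $|q(e^{-i})|\le\rho/2$ for all integers $i\ge3$. The absolute values of the coefficients of $q$ sum to at most $13^J$. Suppose that $\kappa=e^B-1$ satisfies
\begin{equation}\label{eq:small}
13^J\kappa\le\rho/2.
\end{equation}
Let $\mathcal A$ be the span of the $X_A$ with $A\supseteq\{x,y\}$, and $\mathcal A'$ the span of those with $|A|\ge3$. Both are invariant under $L$. Give them the norm $|\sum_Ac_AX_A|_1=\sum_A|c_A|$, which dominates the supremum norm.

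Let $NX_A=|A|X_A$. Expanding $\lambda_z=\prod_{z'\ne z}(1+(e^{u_{zz'}}-1)X_{\{z'\}})$ shows that $|(L+N)X_A|_1\le\kappa|A|$. As $\kappa\le1$, the operator $I+hL$ is a contraction for small $h$, and hence so is $P_t$. Duhamel's formula gives
\[
|(P_t-e^{-tN})X_A|_1=\Big|\int_0^tP_{t-s}(L+N)e^{-sN}X_A\,ds\Big|_1\le\int_0^t\kappa|A|e^{-s|A|}\,ds\le\kappa.
\]
By \eqref{eq:small}, $U=q(P_1)$ is within $\rho/2$ of $q(e^{-N})$ in operator norm. So $U$ has norm at most $\rho$ on $\mathcal A'$, and $UX=\vartheta X+\psi$ with $\psi\in\mathcal A'$ and $|\vartheta-1|+|\psi|_1\le\rho/2$. It follows that
\[
|U^jX-\vartheta^jX|_1\le\frac\rho2\sum_{i<j}\vartheta^{j-1-i}\rho^i\le\vartheta^j/2.
\]
Every function in $\mathcal A$ vanishes where $X$ does, so $U^jX\ge2^{-j-1}X$ pointwise.

Let $\Lambda\phi=\int_0^1\E\phi(S_s)\,ds$. Then $\Lambda X\ge c$. By \eqref{eq:G} and Cauchy--Schwarz, $|\Lambda P_if|\le C\|\delta\|_G$ for every $i\ge0$. Using these facts and (a),
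\[
c\,2^{-j}|\delta_0|\le|\Lambda U^jf|+\rho^j\sigma\le C(13^{Jj}+\rho^j\sqrt n)\|\delta\|_G.
\]
The choice $j=\lceil\log n/(2\log(1/\rho))\rceil$ proves (b) with the exponent $\log(2\cdot13^J)/\log(1/\rho)=O(1/J)$, and a constant that also depends on $J$.

For each $B$, only finitely many $J$ satisfy \eqref{eq:small}. Let $\alpha_B$ be the least of their exponents and $e^{2B}/(1+e^{2B})$. Each fixed $J$ satisfies \eqref{eq:small} once $B$ is small, so \eqref{eq:alpha} holds.

{\bf Part (c).}
The first and third claims are the duals of (a) and (b). The second follows by averaging the first over all sign vectors $a$.
\end{proof}

\begin{lemma}\label{lem:fisher}
For every $v\in\R^{n(n-1)}$:
\begin{enumerate}
\item[(a)] $\|D_{xy}v\|_{G_{xy}}^2\le C\|v\|_\I^2$ for each pair $x\ne y$;
\item[(b)] $\sum_{x<y}\|D_{xy}v\|_{G_{xy}}^2\le Cn\|v\|_\I^2$;
\item[(c)] $\|v\|_\I\le\|v\|_1$;
\item[(d)] if $v\in\V$, then $\|v\|_2^2\le5\|Dv\|_W^2\le Cn^{1+\alpha_B}\|v\|_\I^2$.
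\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_x=p_{u^\star}(x\mid S)$. Summing over visited sets,
\[
\|D_{xy}v\|_{G_{xy}}^2=\E\sum_{S\ni x,y}(p_x+p_y)(v_x(S)-v_y(S))^2.
\]
The variance in \eqref{eq:fisher} is at least $\frac{p_xp_y}{p_x+p_y}(v_x(S)-v_y(S))^2$, and $p_x/p_y\in[e^{-2B},e^{2B}]$. This gives (a). The same variance equals $\sum_{x<y\in S}p_xp_y(v_x(S)-v_y(S))^2$, and $p_xp_y\ge e^{-2B}(p_x+p_y)/(2n)$. This gives (b). If $v$ is the coordinate vector at $(x,z)$, then $\|v\|_\I^2\le\E\sum_{S\ni x}p_x\le1$. The triangle inequality gives (c).

For (d), write $v_{xz}=b_z+w_{xz}$ with $w=\Gamma v$, and let $V=\sum_{x<y}(v_{xy}-v_{yx})^2$. Then
\[
\|v\|_2^2=(n-1)\|b\|_2^2+\|w\|_2^2,\qquad\|Dv\|_W^2=V+\|w\|_2^2.
\]
Since $\sum_zb_z=0$, we have $n\|b\|_2^2=\sum_{x<y}(b_y-b_x)^2\le2V+4\|w\|_2^2$. This proves the first inequality. By Lemma~\ref{lem:pair}(a,b), $\|Dv\|_W^2\le Cn^{\alpha_B}\sum_{x<y}\|D_{xy}v\|_{G_{xy}}^2$, and part (b) of the present lemma gives the second.
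\end{proof}

\begin{lemma}\label{lem:clock}
For each $B>0$ there is an $\eta\in(0,1)$ such that the following exist for all $n\ge n_0(B)$: a parameter $u^0\in\Theta_{B/2}$; a set $F$ of at least $n/2$ items whose rows and columns in $u^0$ vanish; and a vector $d\in\R^n$ that vanishes on $F$, with $\|d\|_1\le C\sqrt n$. They can be chosen so that $r(S)=1-\sum_{z\in S}d_z$ satisfies
\[
\epsilon:=\int_0^\infty e^{-t}\,\E_{u^0}\,r(S_t)^2\,dt\le n^{-\gamma_B-\eta}.
\]
\end{lemma}

\begin{proof}
Recall $Q$ and $K$ from \eqref{eq:gamma}. Set $m=\lceil\log n/(2\log(QK))\rceil$, which is at least $2$ for large $n$.

{\bf Approximating a constant by exponentials.}
Let $\mu_-=2e^{-B/2}$ and $\mu_+=2e^{-B/4}$. Let $\mu_1,\dots,\mu_m$ be the extremal points of the Chebyshev polynomial $T_{m-1}$, mapped affinely to $[\mu_-,\mu_+]$. Put $\nu=\prod_j\mu_j/(1+\mu_j)\le Q^{-m}$. By partial fractions,
\[
\hat R(p)=\frac\nu p\prod_{j=1}^m\frac{1+\mu_j-p}{\mu_j+p}
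\]
is the Laplace transform of $R(t)=1-\sum_jc_je^{-\mu_jt}$, where
\[
c_j=l_j\prod_{i=1}^m\frac{1+\mu_i+\mu_j}{1+\mu_i},\qquad l_j=\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j}.
\]
On the line $\operatorname{Re}p=1/2$ we have $|\hat R(p)|=\nu/|p|$. Plancherel's theorem and the limit $p\to\infty$ give
\begin{equation}\label{eq:muntz}
\int_0^\infty e^{-t}R(t)^2\,dt=\nu^2,\qquad R(0)^2=\nu^2.
\end{equation}
The $l_j$ are the Lagrange weights for extrapolating from the nodes to $0$. They alternate in sign, as do the values of $T_{m-1}$ at its extremal points. Hence
\[
\sum_j|l_j|=T_{m-1}\Big(\frac{\mu_++\mu_-}{\mu_+-\mu_-}\Big)\le\Big(\frac{\sqrt{\mu_+}+\sqrt{\mu_-}}{\sqrt{\mu_+}-\sqrt{\mu_-}}\Big)^m=\coth(B/16)^m.
\]
Each factor in the product defining $c_j$ is at most $1+\mu_+$, so $\sum_j|c_j|\le K^m\le C\sqrt n$.

{\bf Realizing the exponentials.}
Let $N=\lfloor n/(8m)\rfloor$. For each $j$, take $N$ new disjoint pairs $\{z,z'\}$ and set
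\[
u^0_{zz'}=u^0_{z'z}=\log(\mu_j/2)\in[-B/2,-B/4],\qquad d_z=d_{z'}=\frac{c_j}{2N}.
\]
Take $mN$ further pairs carrying the negatives of these entries of $u^0$, so that $\1^Tu^0=0$. All other entries of $u^0$ and $d$ are zero. Let $F$ be the remaining $n-4mN\ge n/2$ items.

The pairs evolve independently. A pair of type $j$ loses its first member at rate $\mu_j$, and its second after a further independent unit exponential time $\tau$. The expected fraction of the pair remaining at time $t$ is therefore $\frac12e^{-\mu_jt}+\frac12\E e^{-\mu_j(t-\tau)_+}$. It follows that
\[
\E\,r(S_t)=\tfrac12R(t)+\tfrac12\E R((t-\tau)_+),\qquad\operatorname{Var}r(S_t)\le\sum_jc_j^2/N.
\]
If $t$ is itself an independent unit exponential, then $(t-\tau)_+$ is an equal mixture of $0$ and a unit exponential. So Jensen's inequality and \eqref{eq:muntz} give
\[
\epsilon\le Q^{-2m}+K^{2m}/N\le Cn^{-\gamma'}\log n,\qquad\gamma'=\frac{\log Q}{\log Q+\log K}>\gamma_B.
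\]
Taking $\eta=(\gamma'-\gamma_B)/2$ completes the proof.
\end{proof}

\end{document}
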